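\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\val}{{\sf val}}

\begin{document}
\title{The Largest Giant Component That a Sparse Network Can Keep under Random Edge Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the edges of a graph fail independently with probability $\epsilon$. We maximize the expected fraction of vertices in the largest surviving component over all graphs with $k$ vertices and average degree at most $d$. For fixed $d$ and $\epsilon$, the maximum converges as $k\to\infty$, and finite linear programs approximate the limit to any accuracy. If $d\ge3$ is an integer and $\epsilon^{d-2}\le1/12$, then random $d$-regular graphs are asymptotically optimal, and every asymptotically optimal sequence looks locally like the $d$-regular tree. For sufficiently large $d$, the same holds whenever the mean surviving degree $c=d(1-\epsilon)$ is at least $2$. For fixed $c\le1.8$ and large $d$, random regular graphs are not optimal. In the limit $\epsilon\to1$ we determine the optimum for every fixed $c$; it is attained by mixtures of biregular bipartite ensembles. Consequently, among all random graphs with independent Poisson edge multiplicities and mean degree $c$, the Erd\H{o}s-R\'enyi graph has asymptotically the largest giant component if $c\ge2$, but not if $c\le1.8$.
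\end{abstract}

\section{Introduction}
\subsection{Background}

The study of networks built from unreliable links goes back to Moore and Shannon \cite{MS}. Yano and Wadayama \cite{YW} bounded the probability that edge failures disconnect a graph, averaged over a random graph ensemble with $k$ vertices and $n$ edges. They regarded the graph as a low-density generator matrix (LDGM) code with column weight 2. They also asked what happens when $n$ grows with $k$, and when the degrees are non-uniform.

If $n$ is proportional to $k$ and $\epsilon$ is fixed, then every large graph loses some vertices with high probability. The relevant question is how many vertices remain connected to one another, and which graph makes this number largest. In coding terms, the block erasure probability is replaced by a bit erasure probability. Irregular degrees are very useful in sparse graph codes \cite{RU}, so it is not evident that a good network should be regular.

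The expected number of connected pairs has been studied under the names resilience \cite{Col} and pair-connected reliability. Amin, Siegrist and Slater \cite{ASS} showed that in general no graph maximizes it for all $\epsilon$. Brand et al.\ \cite{BCHB} showed the advantage of regular graphs of large girth for failure probabilities near zero. In the physics literature, the percolation threshold has been optimized over degree distributions \cite{VSS}, \cite{PSHS}.

The closest work is that of Britton and Trapman \cite{BT}, who maximized the giant component within two ensembles. For the configuration model with edge failures, the best degree distribution is supported on zero and two consecutive integers. For rank-one Poissonian random graphs, the best weight distribution is supported on zero and one other value. Neither ensemble permits the degrees of adjacent vertices to be correlated, and these results give no bound for an arbitrary graph.

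\subsection{Main contributions}

We optimize over all graphs, with no restriction on the degrees, their correlations, or the cycles. Let $S(G,\epsilon)$ be the expected fraction of vertices in the largest surviving component. Theorem \ref{thm:limit} shows that, for every fixed average degree and $\epsilon$, the maximum of $S$ has a limit, which finite linear programs approximate with an explicit error. The optimal fraction of connected pairs tends to the square of this limit.

The main result is Theorem \ref{thm:regular}. Let $d\ge3$. Assume that $\epsilon^{d-2}\le1/12$, or that $d$ is sufficiently large and $d(1-\epsilon)\ge2$. Then every graph with $k$ vertices and at most $dk/2$ edges satisfies
\begin{equation}\label{intro}
S(G,\epsilon)\le 1-m^d+\frac{2}{\sqrt k},
\end{equation}
where $m$ is the least root in $[0,1]$ of $m=\epsilon+(1-\epsilon)m^{d-1}$. For integer $d$, random regular graphs attain (\ref{intro}) asymptotically. Any sequence that does so has almost all degrees equal to $d$ and few vertices on short cycles.

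Theorem \ref{thm:poisson} gives the optimum for every fixed $c=d(1-\epsilon)$ in the limit $\epsilon\to1$. It shows that the constant $2$ above cannot be replaced by $1.8$. Corollary \ref{cor:ER} extends the Poissonian optimization problem of \cite{BT} from rank-one rates to arbitrary rates, as in the inhomogeneous random graphs of \cite{BJR}, and solves it asymptotically.

The comparison of a graph with its covering tree is a known idea \cite{BS}, \cite{KNZ}. Protographs and density evolution are standard tools of coding theory \cite{Tho}, \cite{RU}. The new step is to divide the contribution of each vertex among its edges in proportion to the logarithms of the incoming messages. This reduces a bound for all graphs to an inequality in the two messages on a single edge.

\section{Preliminaries}
\subsection{Failure model}

Graphs are finite and loopless, and parallel edges are allowed. Each edge fails independently with probability $\epsilon\in(0,1)$, and $p=1-\epsilon$. The surviving component of a vertex $v$ is denoted by $C(v)$.

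\begin{definition}
For a graph $G$ with $k$ vertices,
\[
S(G,\epsilon)=\frac1k\,\E\Big[\max_v|C(v)|\Big],\qquad
T(G,\epsilon)=\frac1{k^2}\,\E\Big[\sum_v|C(v)|\Big].
\]
Their maxima over graphs with $k$ vertices and at most $\beta k$ edges are denoted by $S_k(\beta,\epsilon)$ and $T_k(\beta,\epsilon)$.
\end{definition}

Thus $T$ is the probability that two random vertices remain connected. For the code generated by the incidence matrix of $G$, it is the probability that the sum of two random information bits can be recovered after erasures.

\subsection{Protographs and density evolution}

A {\em protograph} $H$ is a graph with a root $o$, which may be isolated. It has $k(H)\ge1$ other vertices and $n(H)$ edges. Each vertex $v$ sends a message $x_{v,e}\in[0,1]$ along each incident edge $e$, and the root always sends $0$. Put $a(x)=\epsilon+px$. For $v\ne o$, the density evolution equations and the resulting loss probability are
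\begin{equation}\label{DE}
x_{v,e}=\prod_{f=vw,\ f\ne e}a(x_{w,f}),\qquad
\eta_v=\prod_{f=vw}a(x_{w,f}).
\end{equation}
The equations are monotone, so iteration from zero converges to a least solution. This solution lies below every {\em supersolution}, that is, every family satisfying the first relation with $\ge$. Using the least solution, define
\[
\val(H)=\frac1{k(H)}\sum_{v\ne o}(1-\eta_v),\qquad
\Theta(\beta,\epsilon)=\sup\{\val(H):n(H)\le\beta k(H)\}.
\]
Adding isolated vertices shows that
\begin{equation}\label{scale}
(\beta'/\beta)\,\Theta(\beta,\epsilon)\le\Theta(\beta',\epsilon)\le\Theta(\beta,\epsilon)\qquad(0<\beta'\le\beta).
\end{equation}
Gluing copies of protographs at their roots produces all rational convex combinations. Hence $\Theta$ is continuous and concave in $\beta>0$.

\subsection{Regular and Erd\H{o}s-R\'enyi ensembles}

For real $d\ge3$, let $m$ be as in (\ref{intro}) and put $\theta_d(\epsilon)=1-m^d$. For integer $d$, this is the value of any $d$-regular graph with an isolated root added. It is also the limit in probability of $S$ for a random $d$-regular graph \cite{Jan}. We write $\theta(c)$ for the largest root in $[0,1]$ of $1-\theta=e^{-c\theta}$. This is the limiting giant fraction of the Erd\H{o}s-R\'enyi graph with mean degree $c$ \cite{ER}.

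\section{Optimum over all graphs}
\subsection{Upper bound}

\begin{lemma}\label{lem:tree}
Let the edges of a protograph fail independently with probability $\epsilon$. Then each vertex $v\ne o$ is disconnected from $o$ with probability at least $\eta_v$.
\end{lemma}
\begin{IEEEproof}
Let $\pi(v,E')$ be the disconnection probability when only the edges in $E'$ are available. We show by induction on $|E'|$ that
\[
\pi(v,E')\ge\prod_{f=vw\in E'}a(x_{w,f}).
\]
The vertex $v$ is disconnected exactly when, for every $f=vw\in E'$, either $f$ fails or $w$ is disconnected from $o$ in $E'\setminus\{f\}$. These events are decreasing, so Harris' inequality \cite{Har} bounds the probability of their intersection below by the product of their probabilities. The event for $f$ has probability $a(\pi(w,E'\setminus\{f\}))$. Finally, $\pi(w,E'\setminus\{f\})\ge x_{w,f}$. This is trivial for $w=o$, and otherwise follows from the induction hypothesis and $a\le1$.
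\end{IEEEproof}

\begin{lemma}\label{lem:upper}
If $G$ has $k$ vertices and at most $\beta k$ edges, then for $0<h\le1$,
\begin{equation}\label{ghost}
\frac1k\sum_v\E\big[1-(1-h)^{|C(v)|}\big]\le\Theta(\beta,\epsilon)+h.
\end{equation}
Moreover, $S(G,\epsilon)\le\Theta(\beta,\epsilon)+2/\sqrt k$.
\end{lemma}
\begin{IEEEproof}
Mark each vertex independently with probability $h$. Merge the marked vertices into a new root, delete loops, and add one isolated vertex for each marked vertex. This gives a random protograph $H$ with $k(H)=k$ and $n(H)\le\beta k$.

The left side of (\ref{ghost}) is the expected fraction of vertices connected to a marked vertex. By Lemma \ref{lem:tree}, it is at most $\E[\val(H)]+h$. Since $s\le s(1-(1-h)^s)+1/h$ for all $s\ge1$, the choice $h=k^{-1/2}$ gives
\begin{equation}\label{avg}
S(G,\epsilon)\le\E[\val(H)]+2/\sqrt k .
\end{equation}
Both claims follow from $\val(H)\le\Theta(\beta,\epsilon)$.
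\end{IEEEproof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
Let $0\le h<p$. Suppose that messages on a protograph $H$ satisfy
\[
x_{v,e}\ge(1-h)\prod_{f=vw,\ f\ne e}a(x_{w,f})\qquad(v\ne o),
\]
and define $\eta_v$ from them by (\ref{DE}). If $\beta>n(H)/k(H)+h/p$, then there are simple graphs $G_k$ with $k$ vertices and at most $\beta k$ edges such that
\[
\liminf_{k\to\infty}S(G_k,\epsilon)\ge\frac1{k(H)}\sum_{v\ne o}(1-\eta_v).
\]
\end{lemma}
\begin{IEEEproof}
Choose $h'\in(h,p)$ with $n(H)/k(H)+h'/p<\beta$, and fix an integer $R$. Take a finite lift of $H-o$ with girth greater than $2R+1$. Such lifts exist because free groups are residually finite.

Form a graph on $k$ vertices from a clique on $\lfloor k^{1/3}\rfloor$ vertices, as many disjoint copies of the lift as fit, and a bounded number of isolated vertices. For every edge $vo$ of $H$, join every copy of $v$ to the clique. Also give each lifted vertex one extra edge to the clique, independently with probability $h'/p$. The endpoints in the clique can be chosen so that the graph is simple. With probability $1-o(1)$, the graph has at most $\beta k$ edges and the clique remains connected after failures.

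A vertex has a surviving extra edge with probability $h'$. Represent this event as the union of two independent marks, of probabilities $h$ and $h''>0$. The depth-$R$ neighborhood of a copy of $v$ in the lift is a tree. Call a vertex of this tree {\em lost} if its surviving subtree contains no vertex of depth $R$, no mark of the first kind, and no endpoint of a surviving copy of a root edge.

No vertex of depth $R$ is lost. By induction toward the center, a copy of $w$ entered along $e$ is lost with probability at most $x_{w,e}$, and the center is lost with probability at most $\eta_v$. A surviving path to depth $R$ contains a mark of the second kind except with probability at most $(1-h'')^R$. Hence the center is connected to the clique with probability at least $1-\eta_v-(1-h'')^R$.

By averaging, some choice of the extra edges meets the edge budget and achieves the corresponding bound on $S$, up to $o(1)$. Let $R$ tend to infinity sufficiently slowly.
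\end{IEEEproof}

\subsection{The limit and its computation}

Fix an integer $N>\max(1/\epsilon,1/p)$. A {\em profile} is a list of at most $N$ pairs $(x_i,y_i)$ of multiples of $N^{-3}$ in $[0,1]$ such that
\[
y_i\ge(1-1/N)\prod_{j\ne i}a(x_j)\quad\mbox{for all }i.
\]
It describes a vertex with incoming messages $x_i$ and outgoing messages $y_i$, where $x_i=0$ stands for a root edge. Given a probability distribution on profiles, let $J(x,y)$ be the expected number of occurrences of $(x,y)$. Let ${\sf LP}_N$ be the maximum of $\E[1-\prod_i a(x_i)]$ subject to
\[
J(x,y)=J(y,x)\quad(x,y>0),\qquad
\sum_yJ(0,y)+\frac12\sum_{x,y>0}J(x,y)\le\beta .
\]
This is a finite linear program.

\begin{theorem}[Optimal value]\label{thm:limit}
For fixed $\beta>0$ and $0<\epsilon<1$,
\[
\lim_{k\to\infty}S_k(\beta,\epsilon)=\Theta(\beta,\epsilon),\qquad
\lim_{k\to\infty}T_k(\beta,\epsilon)=\Theta(\beta,\epsilon)^2,
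\]
and simple graphs attain both limits. Furthermore,
\begin{equation}\label{LP}
{\sf LP}_N-\frac1{p\beta N}\le\Theta(\beta,\epsilon)\le{\sf LP}_N+\frac{2\beta+1}{N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first limit follows from Lemma \ref{lem:upper}, Lemma \ref{lem:lower} with $h=0$, and continuity in $\beta$.

Clearly $T\ge S^2$. For the converse, let $X$ count the vertices in components of size at least $s=k^{1/4}$. Taking $h=k^{-1/8}$ in (\ref{ghost}) gives $\E[X]\le(\Theta+o(1))k$. Changing one edge changes $X$ by at most $2s$, so the variance of $X$ is $O(ks^2)=o(k^2)$. The second limit now follows from $\sum_v|C(v)|\le X^2+sk$.

For the upper bound in (\ref{LP}), take $H$ with $n(H)\le\beta k(H)$. Merge its vertices of degree greater than $N$ into the root, delete loops, and replace the merged vertices by isolated ones. No other $\eta_v$ increases, so the value decreases by at most $2\beta/N$. Round the new least solution upward to multiples of $N^{-3}$. A product of at most $N$ factors $a(x)$ grows by a factor of at most $e^{1/(\epsilon N^2)}\le(1-1/N)^{-1}$. The empirical distribution of profiles is therefore feasible, and rounding decreases the objective by at most $1/N$.

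For the lower bound, take a nearly optimal feasible distribution with rational probabilities. Realize it on each of two disjoint vertex sets of equal size. Match the pairs $(x,y)$ with $x>0$ in the first set to the pairs $(y,x)$ in the second, and join the pairs $(0,y)$ to the root. Lemma \ref{lem:lower} with $h=1/N$ and the first limit give $\Theta(\beta',\epsilon)\ge{\sf LP}_N$ for all $\beta'>\beta+1/(pN)$. Now apply (\ref{scale}).
\end{IEEEproof}

\section{A single-edge bound}
\subsection{Reduction to one edge}

For $0<\tau<1$, define a continuous function on $[0,1]$ by
\[
\psi(\eta)=\frac{(\tau-\eta)_+}{\ln(1/\eta)},\qquad\psi(0)=\psi(1)=0,
\]
where $z_+=\max(z,0)$. For $x,y\in[0,1]$, put
\begin{equation}\label{F}
F(x,y)=\psi\big(y\,a(x)\big)\ln\frac1{a(x)}+\psi\big(x\,a(y)\big)\ln\frac1{a(y)}.
\end{equation}

\begin{lemma}\label{lem:edge}
The least solution on any protograph satisfies
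\begin{equation}\label{share}
\sum_{v\ne o}(\tau-\eta_v)_+=\sum_{e=uv}F(x_{u,e},x_{v,e}).
\end{equation}
Consequently, $\Theta(\beta,\epsilon)\le1-\tau+\beta\max F$.
\end{lemma}
\begin{IEEEproof}
By (\ref{DE}),
\[
(\tau-\eta_v)_+=\psi(\eta_v)\sum_{e=uv}\ln\frac1{a(x_{u,e})},
\]
and $\eta_v=x_{v,e}\,a(x_{u,e})$ for each of these edges. Sum over $v\ne o$. The term of $F$ belonging to the root end of an edge vanishes because $\psi(0)=0$. This proves (\ref{share}). The bound follows from $1-\eta_v\le1-\tau+(\tau-\eta_v)_+$.
\end{IEEEproof}

\subsection{The regular point}

We choose $\tau$ so that the message $x_0=m^{d-1}$ of the regular graph gives a critical point of $F$. Assuming $m<1$, put
\begin{gather*}
A=\ln\frac1m,\qquad U=dA,\qquad\kappa=pm^{d-2},\qquad\sigma=\frac\kappa A,\\
\gamma=\frac\sigma{1+\kappa},\qquad\rho=1-\gamma U,\qquad\tau=e^{-U}\Big(1+\frac U\rho\Big).
\end{gather*}
We will check that $\rho>0$ and $\tau<1$ in each application. With $\psi_0=e^{-U}/\rho$, direct substitution gives
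\begin{gather}
a(x_0e^{-z})=m(1-\kappa+\kappa e^{-z}),\label{az}\\
\psi(e^{-U-t})=\psi_0\,\omega(t)_+,\qquad
\omega(t)=\frac{U+\rho(1-e^{-t})}{U+t}\quad(t>-U).\label{omega}
\end{gather}
Thus $F(x_0,x_0)=2A\psi_0$, and
\begin{equation}\label{tight}
1-\tau+\frac d2F(x_0,x_0)=\theta_d(\epsilon).
\end{equation}
Since $\omega(0)=1$ and $\omega'(0)=-\gamma$, the linear term of $F(x_0e^{-z_1},x_0e^{-z_2})$ at the origin is
\[
A\psi_0\big(\sigma-\gamma(1+\kappa)\big)(z_1+z_2)=0 .
\]
Hence $(x_0,x_0)$ is a critical point. We next show that it is the global maximum.

\begin{lemma}\label{lem:explicit}
If $d\ge3$ and $\epsilon^{d-2}\le1/12$, then $m<1$, $\rho>0$, $\tau<1$, and $(x_0,x_0)$ is the unique maximizer of $F$.
\end{lemma}
\begin{IEEEproof}
{\em Step 1: the parameters.} Let $m_1=9^{-1/(d-2)}$. Since $(\ln9)/8<\ln(4/3)$,
\[
\frac{9-m_1}8\le1+\frac{\ln9}{8(d-2)}\le\Big(\frac43\Big)^{1/(d-2)}\le\frac{m_1}\epsilon .
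\]
This is equivalent to $\epsilon+pm_1^{d-1}\le m_1$, so $m\le m_1$. Put $\zeta=m^{d-2}\le1/9$ and $L=\ln(1/\zeta)=(d-2)A$. The equation for $m$ gives
\[
\kappa=\frac{(1-m)\zeta}{1-m\zeta}.
\]
Using $m\ge\zeta$, $1-m\le A$ and $A\le L$, we obtain
\begin{equation}\label{par}
\kappa\le\frac\zeta{1+\zeta}\le\frac1{10},\qquad
\gamma\le\sigma\le\frac\zeta{1-\zeta}\le\frac18,\qquad
\kappa(d-1)A\le2\zeta L<1.
\end{equation}
Since $d=2+L/A$ and $(1-m)/A\le(1+m)/2$,
\[
\gamma U=\frac{\kappa d}{1+\kappa}\le\zeta\,\frac{2(1-m)+L(1+m)/2}{1+\zeta-2m\zeta}.
\]
For fixed $\zeta$, the right side is monotone in $m\in[0,1]$. Its endpoint values are $\zeta(2+L/2)/(1+\zeta)$ and $\zeta L/(1-\zeta)$. Both increase with $\zeta\in(0,1/9]$ and are below $0.31$ at $\zeta=1/9$. Therefore $\gamma U\le0.31$ and $\rho\ge0.69$. As $U\ge\ln9$, we also have $\tau<1/2$.

{\em Step 2: the function $\omega$.} From (\ref{omega}),
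\[
1-\gamma t-\omega(t)=\frac{\rho(t-1+e^{-t})-\gamma t^2}{U+t}.
\]
The function $(t-1+e^{-t})/t^2=\int_0^1(1-s)e^{-st}\,ds$ is decreasing and exceeds $0.35$ at $t=1.16$. For $-U<t\le1.16$, the numerator is therefore at least $0.1165\,t^2$, while $\gamma(U+t)\le0.455$. Hence
\begin{equation}\label{quad}
\omega(t)\le1-\gamma\Big(t+\frac{t^2}4\Big)\le1+\gamma\qquad(-U<t\le1.16).
\end{equation}
Also, $\omega$ decreases on $[0,\infty)$, because its derivative has the sign of
\[
U(\rho e^{-t}-1)+\rho\big((1+t)e^{-t}-1\big)<0 .
\]

{\em Step 3: the function $F$.} Write $x=x_0e^{-z_1}$ and $y=x_0e^{-z_2}$, where $-(d-1)A\le z_i\le\infty$. Put
\[
z_*=-\frac{\ln(1-\kappa)}\kappa\in[1,1.054],\qquad s_i=\min(z_i,z_*),\qquad P_i=1+\sigma s_i,
\]
and let $t_1=s_1+\kappa s_2$ and $t_2=s_2+\kappa s_1$. Then
\[
P_i\ge1-\kappa(d-1)=\rho(1+\kappa)\ge0.69,\qquad -U<t_i\le1.16 .
\]
Since $1-\kappa+\kappa e^{-z}$ is at least both $e^{-\kappa z}$ and $1-\kappa$, (\ref{az}) gives $\ln(1/a(x))\le AP_1$.

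With $\alpha=\ln(1/a(x))$ and $Y=\ln(1/y)$, the first term of $F$ equals
\[
(\tau-e^{-Y-\alpha})_+\,\frac\alpha{Y+\alpha},
\]
read as zero if $Y=\infty$ or $Y=\alpha=0$. This expression is nondecreasing in $\alpha$. Replacing $\alpha$ by $AP_1=A+\kappa s_1$ bounds it by $A\psi_0P_1\,\omega(z_2+\kappa s_1)_+$.

If $z_2\le z_*$, the argument of $\omega$ is $t_2$. Otherwise it exceeds $t_2$, and $t_2\ge1-\kappa(d-1)A>0$ by (\ref{par}), so we may replace it by $t_2$. Treating the second term in the same way gives
\[
\frac{F(x,y)}{A\psi_0}\le P_1\,\omega(t_2)_++P_2\,\omega(t_1)_+ .
\]
If either $\omega(t_i)$ is nonpositive, the right side is at most $(1+1.054/8)(9/8)<2$. Otherwise apply (\ref{quad}). The linear terms cancel because $\gamma(t_1+t_2)=\sigma(s_1+s_2)$, and we obtain
\[
\frac{F(x,y)}{A\psi_0}\le2-\gamma\Big[\sigma(s_1t_2+s_2t_1)+\frac{P_1t_2^2+P_2t_1^2}4\Big].
\]
Here $s_1t_2+s_2t_1\ge-(s_1^2+s_2^2)$ and $t_1^2+t_2^2\ge(1-\kappa)^2(s_1^2+s_2^2)$. The bracket is thus at least
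\[
\Big(\frac{0.69\times0.81}4-\frac18\Big)(s_1^2+s_2^2),
\]
which is positive unless $x=y=x_0$.
\end{IEEEproof}

\subsection{Highly unreliable edges}

Put $\ell(t)=\ln(1/(1-t))$. If $p\to0$ and $\tau\to1-\nu\in(0,1)$, then (\ref{F}) gives
\begin{equation}\label{Phi}
\frac1pF(1-\phi_1,1-\phi_2)\ \longrightarrow\
\Phi_\nu(\phi_1,\phi_2)=\frac{\phi_1(\phi_2-\nu)_+}{\ell(\phi_2)}+\frac{\phi_2(\phi_1-\nu)_+}{\ell(\phi_1)}
\end{equation}
uniformly on $[0,1]^2$, with boundary values defined by continuity. On compact subsets of $(\nu,1)^2$, the first two derivatives also converge uniformly. Raising a coordinate that is below $\nu$ to $\nu$ does not decrease $\Phi_\nu$. On $[\nu,1]^2$, the function $\Phi_\nu$ equals
\begin{equation}\label{g}
\phi_1\phi_2\big(g(\phi_1)+g(\phi_2)\big),\qquad g(t)=\frac{1-\nu/t}{\ell(t)}.
\end{equation}

Let $D=t\,\frac{d}{dt}$ and $r(t)=(e^{\ell(t)}-1)/\ell(t)$. The function $r$ has positive derivative. Using $D\ell=e^\ell-1$, we find that for any real $\nu$,
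\begin{equation}\label{D2}
t\,\ell\,D^2g=(t-\nu)\,r\,(2r-e^\ell)-\nu(2r+1).
\end{equation}
For $c>1$, write $\theta=\theta(c)$ and put
\[
\lambda=c(1-\theta)=\frac1{r(\theta)}<1,\qquad\nu(c)=\theta\,\frac{1-2\lambda}{1-\lambda}.
\]
As $c$ increases, $\theta$ increases and $\lambda$ decreases.

\begin{lemma}\label{lem:poisson}
If $c\ge2$ and $\nu=\nu(c)$, then $(\theta,\theta)$ is the unique maximizer of $\Phi_\nu$, and the Hessian there is negative definite. Moreover, $\nu+(c/2)\Phi_\nu(\theta,\theta)=\theta$.
\end{lemma}
\begin{IEEEproof}
At $c=2$ we have $\theta=0.7968\ldots$ and $\lambda=0.4063\ldots$. Hence $0.24<\nu<\theta$ for all $c\ge2$. Expanding the exponential gives
\[
2r-e^\ell=\sum_{j\ge0}\frac{1-j}{(j+1)!}\,\ell^j\le1-\frac{\ell^2}6-\frac{\ell^3}{12}.
\]
For $\nu\le t\le0.72$, this shows that $(t-\nu)(2r-e^\ell)\le0.48<2\nu$. For $\max(\nu,0.72)\le t<1$, we have $\ell>1.27$, so the same product is at most $0.76\times0.57<2\nu$. By (\ref{D2}), $D^2g<0$ on $[\nu,1)$.

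Thus $g$ is strictly concave in $\ln t$. By (\ref{g}), replacing two distinct coordinates in $[\nu,1]$ by their geometric mean strictly increases $\Phi_\nu$. On the diagonal,
\[
D\ln\Phi_\nu(t,t)=1+\frac t{t-\nu}-r(t)
\]
has negative derivative and vanishes at $t=\theta$. This proves uniqueness.

In logarithmic coordinates, symmetry makes $(1,1)$ and $(1,-1)$ the eigenvectors of the Hessian at $(\theta,\theta)$. We have just shown that both eigenvalues are negative. The last identity follows from $\ell(\theta)=c\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:large}
There is an absolute constant $d_0$ such that the conclusions of Lemma \ref{lem:explicit} hold whenever $d\ge d_0$ and $dp\ge2$.
\end{lemma}
\begin{IEEEproof}
If $d\ge12$ and $dp\ge3$, then $\epsilon^{d-2}\le e^{-5/2}<1/12$. It therefore suffices to prove the conclusions eventually along any sequence with $d\to\infty$ and $dp\to c\in[2,3]$.

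The number $1-x_0$ is the largest root in $[0,1]$ of $1-t=(1-pt)^{d-1}$, so it tends to $\theta(c)$. Consequently $U\to c\theta$, $\kappa d\to\lambda$, $\rho\to1-\lambda$, and $\tau\to1-\nu(c)$.

By (\ref{Phi}) and Lemma \ref{lem:poisson}, $F$ is eventually strictly concave on a fixed ball around $(1-\theta,1-\theta)$, and all its maximizers lie in this ball. The critical point $(x_0,x_0)$ lies there as well, so it is the unique maximizer.
\end{IEEEproof}

\section{Optimal networks}
\subsection{Optimality of regular graphs}

\begin{theorem}[Regular graphs]\label{thm:regular}
Let $d\ge3$ be real. Assume that $\epsilon^{d-2}\le1/12$, or that $d\ge d_0$ and $d(1-\epsilon)\ge2$. Then every graph $G$ with $k$ vertices and at most $dk/2$ edges satisfies
\[
S(G,\epsilon)\le\theta_d(\epsilon)+2/\sqrt k .
\]
If $d$ is an integer, the following also hold.
\begin{enumerate}
\item $\Theta(d/2,\epsilon)=\theta_d(\epsilon)$, and random $d$-regular graphs asymptotically maximize both $S$ and $T$.
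\item Suppose that $G_k$ has $k$ vertices and at most $dk/2$ edges, and that $S(G_k,\epsilon)\to\theta_d(\epsilon)$. Then all but $o(k)$ vertices have degree $d$, and for each fixed $j\ge2$ only $o(k)$ vertices lie on cycles of length $j$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemmas \ref{lem:edge}, \ref{lem:explicit} and \ref{lem:large}, together with (\ref{tight}), give $\Theta(d/2,\epsilon)\le\theta_d(\epsilon)$. Lemma \ref{lem:upper} gives the stated bound. Claim 1 follows from Theorem \ref{thm:limit}, the inequality $T\ge S^2$, and the limit of $S$ for random regular graphs.

For Claim 2, use (\ref{avg}) to choose $o(k)$ marked vertices of $G_k$ for which the resulting protograph $H$ has value $\theta_d(\epsilon)-o(1)$. Let $\mu=F(x_0,x_0)$. By (\ref{share}) and (\ref{tight}),
\[
k\big(\theta_d(\epsilon)-\val(H)\big)
=\mu\Big(\frac{dk}2-n(H)\Big)+\sum_{e=uv}\big(\mu-F(x_{u,e},x_{v,e})\big)+\sum_{v\ne o}(\eta_v-\tau)_+ .
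\]
All terms on the right are nonnegative, and their sum is $o(k)$. Thus only $o(k)$ vertices are isolated. Since the maximizer of $F$ is unique, for each fixed $\delta>0$ all but $o(k)$ edges have both messages within $\delta$ of $x_0$.

Consider a non-root, non-isolated vertex all of whose edges have this property. An outgoing message is within $\delta$ of $m^{d-1}$, and it is a product of $\deg v-1$ factors, each within $\delta$ of $m$. For small $\delta$ this forces $\deg v=d$. Hence all but $o(k)$ vertices of $G_k$ have degree $d$. By the edge budget, the remaining vertices have total degree $o(k)$. For fixed $R$, all but $o(k)$ vertices therefore see only vertices of degree $d$ within distance $R+1$.

Explore the component of such a vertex $v$ one edge at a time. The number of untested edges incident to the explored set is at most the position of a walk that starts at $d$, gains $d-2$ for a surviving edge, and loses $1$ for a failed edge. Continue this walk independently after the exploration ends. Let $W_R$ be the probability that it stays positive for $R$ steps. Then $W_R\to1-m^d$, and
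\[
\Pr[\,|C(v)|>R+1\,]\le W_R .
\]

Suppose that $v$ lies on a $j$-cycle and $R\ge dj$. With probability at least $p^j\epsilon^{dj}$, this cycle survives and all other edges at its vertices fail. The exploration then ends with the walk still positive, because one surviving edge has discovered no new vertex. From there the walk stays positive forever with probability at least $1-m$. For such $v$, the last bound improves to $W_R-p^j\epsilon^{dj}(1-m)$.

Finally,
\[
S(G_k,\epsilon)\le\frac1k\sum_v\Pr[\,|C(v)|>R+1\,]+\frac{R+1}k .
\]
Letting $k\to\infty$ and then $R\to\infty$ shows that the fraction of vertices on $j$-cycles tends to zero.
\end{IEEEproof}

\subsection{The optimum for highly unreliable edges}

For $\phi_1,\phi_2\in(0,1)$, define
\begin{equation}\label{points}
B=\Big(\frac{\phi_2}{\ell(\phi_1)}+\frac{\phi_1}{\ell(\phi_2)}\Big)^{-1},\qquad
V=B\,\phi_1\phi_2\Big(\frac1{\ell(\phi_1)}+\frac1{\ell(\phi_2)}\Big).
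\end{equation}
Let $\Theta_*$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\Theta_*(B)\ge V$ for all $\phi_1,\phi_2$. Since $V$ is a weighted average of $\phi_1$ and $\phi_2$, we have $\Theta_*\le1$.

\begin{theorem}[Highly unreliable edges]\label{thm:poisson}
For every $b>0$,
\[
\lim_{\epsilon\to1}\Theta\Big(\frac b{1-\epsilon},\epsilon\Big)=\Theta_*(b).
\]
Moreover, $\Theta_*(c/2)=\theta(c)$ for $c\ge2$, whereas $\Theta_*(c/2)>\theta(c)$ for $0<c\le1.8$. In particular, for fixed $0<c\le1.8$ and all sufficiently large $d$, random $d$-regular graphs are not asymptotically optimal at $\epsilon=1-c/d$.
\end{theorem}
\begin{IEEEproof}
{\em Lower bound.} Take an isolated root and a complete bipartite graph whose two sides have degrees
\[
d_1=\Big\lceil\frac{\ell(\phi_1)}{p\phi_2}\Big\rceil+1,\qquad
d_2=\Big\lceil\frac{\ell(\phi_2)}{p\phi_1}\Big\rceil+1 .
\]
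Sending $1-\phi_i$ from side $i$ is a supersolution, because $(1-p\phi_2)^{d_1-1}\le1-\phi_1$, and symmetrically. Thus $1-\eta_v\ge\phi_i$ on side $i$. As $p\to0$, this protograph has $(B+o(1))/p$ edges per vertex and value at least $V-o(1)$.

The function $b\mapsto\liminf_{p\to0}\Theta(b/p,\epsilon)$ is nonnegative, nondecreasing and concave. By (\ref{scale}) it lies above all the points (\ref{points}), so it is at least $\Theta_*$.

{\em Upper bound.} For any real $\nu$ and $\mu$, with $g$ as in (\ref{g}),
\begin{equation}\label{line}
V\le\nu+\mu B\quad\Longleftrightarrow\quad\phi_1\phi_2\big(g(\phi_1)+g(\phi_2)\big)\le\mu .
\end{equation}
Take a supporting line of $\Theta_*$ at $b$, with intercept $\nu\in[0,1]$ and slope $\mu\ge0$. If $\nu=1$, the upper bound is trivial. Otherwise increase $\nu$ by an arbitrarily small amount, so that $0<\nu<1$. By (\ref{line}), $\Phi_\nu\le\mu$ on $[\nu,1]^2$, and hence on $[0,1]^2$. Lemma \ref{lem:edge} with $\tau=1-\nu$ and (\ref{Phi}) give
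\begin{equation}\label{dual}
\Theta(b/p,\epsilon)\le\nu+b\max\Phi_\nu+o(1).
\end{equation}
The right side is at most $\nu+\mu b+o(1)$, which proves the limit.

{\em The case $c\ge2$.} For any $c>1$, the choice $\phi_1=\phi_2=\theta(c)$ gives $B=c/2$ and $V=\theta(c)$. For $c\ge2$, the matching upper bound follows from Lemma \ref{lem:poisson} and (\ref{dual}), which is valid for every $\nu\in(0,1)$.

{\em The case $c\le1.8$.} If $c\le1$, then $\theta(c)=0$, while $\Theta_*(c/2)>0$ by concavity. Let $1<c\le1.8$, and suppose that $\Theta_*(c/2)=\theta(c)$. Take a supporting line there, with intercept $\nu$. By (\ref{line}), the function (\ref{g}) is maximized at $(\theta,\theta)$.

Stationarity along the diagonal gives $2\theta-\nu=(\theta-\nu)r(\theta)$, so $\nu=\nu(c)$. Varying the coordinates with their product fixed gives $D^2g(\theta)\le0$. However, substitution in (\ref{D2}) yields
\begin{equation}\label{unstable}
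\theta\,\ell(\theta)\,D^2g(\theta)=\frac\theta{1-\lambda}\Big(3+2\lambda-\frac1{1-\theta}\Big).
\end{equation}
The bracket decreases with $c$. At $c=1.8$ we have $\theta=0.7324\ldots$ and $\lambda=0.4816\ldots$, and the bracket exceeds $0.2$. This is a contradiction.

The last assertion follows because $\theta_d(1-c/d)\to\theta(c)$.
\end{IEEEproof}

\begin{corollary}\label{cor:ER}
Let $c>0$, and let $w_{ij}\ge0$ satisfy $\sum_{1\le i<j\le k}w_{ij}\le ck/2$. Join each pair $ij$ independently with probability $1-e^{-w_{ij}}$. Then the expected fraction of vertices in the largest component is at most
\[
\Theta_*(c/2)+2/\sqrt k ,
\]
and suitable rates attain this bound asymptotically. Constant rates are asymptotically optimal for $c\ge2$, and are not for $c\le1.8$.
\end{corollary}
\begin{IEEEproof}
Place $\lfloor w_{ij}/p\rfloor$ parallel edges between $i$ and $j$. Apply Lemma \ref{lem:upper}, and let $p\to0$ with $k$ fixed. Theorem \ref{thm:poisson} gives the bound.

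For tightness, take the graphs of Theorem \ref{thm:limit} with $\beta=c/(2\ln(1/\epsilon))$, and give each edge the rate $\ln(1/\epsilon)$. Let $\epsilon\to1$ sufficiently slowly, and use (\ref{scale}) and Theorem \ref{thm:poisson}. Constant rates with total $ck/2$ give the limit $\theta(c)$.
\end{IEEEproof}

\section{Numerical evaluation}

Table \ref{tab} compares the least possible asymptotic fraction of vertices outside the largest component, $1-\theta_d(\epsilon)$, with the corresponding fraction $1-\theta(dp)$ for the ensemble of \cite{YW} with $n=dk/2$. Every row satisfies $\epsilon^{d-2}\le1/12$, so Theorem \ref{thm:regular} applies.

\begin{table}[htbp]
\caption{Limiting fraction of vertices outside the largest component}
\label{tab}
\centering
\begin{tabular}{cccc}
\hline
$d$ & $\epsilon$ & Minimum over all graphs & Uniform ensemble\\
\hline
3 & 0.05 & $1.46\times10^{-4}$ & $7.08\times10^{-2}$\\
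4 & 0.2 & $1.84\times10^{-3}$ & $4.74\times10^{-2}$\\
6 & 0.5 & $1.95\times10^{-2}$ & $5.95\times10^{-2}$\\
\hline
\end{tabular}
\end{table}

At lower surviving density, irregularity gives a substantial gain. The choice $(\phi_1,\phi_2)=(0.5,0.9)$ in (\ref{points}) describes a bipartite ensemble with mean surviving degrees of about $0.77$ and $4.61$ on its two sides, and $1.32$ overall. It keeps a fraction $V\approx0.557$ of the vertices connected. A regular graph of large degree with the same number of edges keeps only $\theta(2B)\approx0.442$.

\section{Conclusion}

We have characterized the largest expected giant component that a graph of given average degree can keep asymptotically under independent edge failures. Under the conditions of Theorem \ref{thm:regular}, no use of hubs, degree correlations or short cycles improves asymptotically on the random regular ensemble. For highly unreliable edges, mixtures of biregular bipartite ensembles are optimal in the limit at every density.

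Two questions remain open. First, we have not located the transition between $c=1.8$ and $c=2$. The bracket in (\ref{unstable}) changes sign near $c=1.84$, but we have not proved that local stability of the regular point implies global optimality. Second, for fixed $\epsilon$ and general non-integer average degree, Theorem \ref{thm:limit} gives the optimum to any accuracy, but we have no closed form for it.

\end{document}
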